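# Multi-View Clustering without Separation: Two Gaussian Views Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaudhuri, Kakade, Livescu and Sridharan showed that Canonical Correlation Analysis (CCA) clusters a mixture of $k$ Gaussians from two conditionally uncorrelated views, if the cross-covariance is non-degenerate and the means are about $k^{1/4}\sqrt{\log n}$ standard deviations apart. Anandkumar, Hsu and Kakade removed the separation condition for parameter estimation by assuming a third view.

We show that neither separation nor a third view is needed. For two views with arbitrary unknown component covariances, we give a polynomial-time algorithm that estimates all parameters from a number of samples linear in the dimension. With more samples, it learns each component in total variation and approaches the Bayes error, even when that error is tiny. The main step is a linear system, built from moments of order at most six, whose solution is the tensor that a third view would have supplied. We prove that this system is polynomially conditioned for every choice of covariances.

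## 1 Introduction

When each object is observed through several views, the dependence between the views carries information about the hidden class of the object. For mixture models with conditionally independent views, there is a familiar division. Two views reveal the subspace spanned by the component means, and a separation condition is then used to find the clusters inside it. Three views reveal the means themselves.

For general components this division is real, because two views do not determine the mixture. We show that it disappears for Gaussian components. The two structural assumptions of [CKLS09] already allow the whole mixture to be learned in polynomial time, even when the components overlap heavily.

### 1.1 Related Work

Arbitrary Gaussian mixtures can be learned in polynomial time for fixed $k$ [MV10, BS10], but parameter estimation can need a number of samples exponential in $k$ [MV10]. For density estimation, the recent algorithm of [CK26] takes time $d^{\mathrm{poly}(1/w)\log(1/\epsilon)}$, where $w$ is the smallest mixing weight. Polynomial dependence on $k$ is known for spherical components with linearly independent means [HK13], and for randomly perturbed mixtures in dimension $\Omega(k^2)$ [GHK15].

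For bounded covariances and nearly uniform weights, sum-of-squares methods handle separation $k^{\alpha}$ in time $(dk)^{\mathrm{poly}(1/\alpha)}$, and separation of order $\sqrt{\log k}$ in quasi-polynomial time [HL18, KSS18]. Without further structure, statistical query algorithms need complexity $d^{\Omega(1/\alpha)}$ [DKPZ23]. For identity covariances, separation $(\log k)^{1/2+\alpha}$ suffices in polynomial time [LL22]. To our knowledge, the weakest separation previously available for two views with general covariances comes from running a sum-of-squares algorithm after CCA. In polynomial time, this still needs a power of $k$.

The two closest results are the following.

1. Theorem 1 of [CKLS09] treats our model. It clusters $n$ samples correctly at separation $C\sigma^*k^{1/4}\sqrt{\log(kn/\delta)}$, once $n$ exceeds $d/(\sigma^*\lambda w)^2$ times logarithmic factors. Here $\sigma^*$ is the largest standard deviation of a component within the span of the means, and $\lambda$ is the least nonzero canonical correlation.
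2. [AHK12] estimates the parameters without separation from three non-degenerate views. [AGHKT14] recasts that method as an orthogonal tensor decomposition.

We take the CCA projection and sample splitting from the first work. From the second line of work we take the inversion of the cross-moment matrix and the tensor power method. Linearizing polynomial equations on a symmetric tensor power is also a known idea [DCC07, JLV23], with guarantees for generic inputs. Polynomial relations among Gaussian moments are studied in [AFS16]. Our iterative rescaling of covariances adapts a device from private estimation [KLSU19, BDKU20].

### 1.2 This Work

Weighting samples by an affine function of the second view produces a signed combination of the components in the first view. We want to recognize the combinations that consist of a single Gaussian. The odd moments $p_1,p_3,p_5$ of a univariate Gaussian satisfy

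$$5p_3^2-3p_1p_5=2p_1^6,$$

whatever its variance. We turn this identity into linear equations for an unknown symmetric tensor of order three.

Our main technical result is that these equations have no spurious solutions, exact or approximate. The proof works in the basis dual to the means. There, each entry of the tensor is controlled by equations involving at most three components, and the resulting bound does not depend on the covariances.

The exponent of $1/(\lambda w)$ in our bounds is a large absolute constant, which we have not optimized. We treat Gaussian mixtures only, and do not improve the theorems of [CKLS09] on log-concave or product distributions.

## 2 The Setting

A label $s\in[k]$, with $k\ge2$, equals $i$ with probability $w_i\ge w$. Given $s=i$, the sample $x=(x^{(1)},x^{(2)})\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ is drawn from a Gaussian $D_i$. Its mean and covariance in view $j$ are $\mu_i^j$ and $\Gamma_i^j$. We write $d=d_1+d_2$, and $\mathbf E_i$ for expectation under $D_i$.

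As in [CKLS09], we measure everything in coordinates where each view has mean zero and identity covariance under the mixture. Our algorithm is equivariant under invertible affine maps of each view, so it need not know these coordinates. The following assumptions are those of [CKLS09].

**Assumption 1 (Multi-View Condition).** *Under each $D_i$, the two views are uncorrelated.*

Since $D_i$ is Gaussian, the views are then independent given $s$. In particular,
$$\Sigma_{12}:=\mathbf E[x^{(1)}(x^{(2)})^\top]=\sum_i w_i\mu_i^1(\mu_i^2)^\top .$$

**Assumption 2 (Non-Degeneracy Condition).** *The matrix $\Sigma_{12}$ has rank $k-1$, and its nonzero singular values are at least $\lambda>0$.*

Let $S^j$ be the span of the means in view $j$. Its dimension is at most $k-1$, because the mixture is centered. Hence $S^1$ and $S^2$ are the column and row spaces of $\Sigma_{12}$.

Put $\bar x^{(j)}=(1,x^{(j)})$ and $R_i^j=\mathbf E_i[\bar x^{(j)}(\bar x^{(j)})^\top]$. Isotropy gives $\sum_iw_iR_i^j=I$, so
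$$R_i^j\preceq I/w. \tag{1}$$

We set
$$\rho=\frac1{\lambda w}\ \ge\ k\ \ge\ 2 .$$
The letters $C,c,c_0$ denote positive absolute constants, which may change between occurrences. We write $a\lesssim b$ for $a\le\rho^Cb$. This notation absorbs constants and fixed powers of $k$.

For a numerical matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. For a higher-order tensor, a polynomial, or an array of polynomials, $\|\cdot\|$ is the Euclidean norm of all its coefficients.

Throughout, $\epsilon,\delta\in(0,1/2]$. The algorithm is given $k$ and the lower bounds appearing in each statement. Running times count real arithmetic operations. All guarantees hold up to one permutation of the labels.

### 2.1 A Summary of Our Results

Let $X,Y\in\mathbb R^k$ be the $(k-1)$-dimensional CCA projections of the two views, each with a constant coordinate $1$ prepended. Let $e_0$ be the unit vector of that coordinate. Define
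$$m_i=\mathbf E_iX,\qquad K=\mathbf E[XY^\top],\qquad p_r(u)=K^{-\top}\mathbf E[(u\cdot X)^rY]\quad(u\in\mathbb R^k).$$
For a symmetric tensor $T\in(\mathbb R^k)^{\otimes3}$, define the polynomial vector field
$$V_T(u)=5\,T(p_3(u),p_3(u),\cdot)-3\,T(u,p_5(u),\cdot).$$
The curl of a field $V$ is the array $(\partial_aV_b-\partial_bV_a)_{a,b}$. Our algorithm rests on the next lemma.

**Lemma 1.** *Under Assumptions 1 and 2, the linear system*
$$\operatorname{curl}V_T\equiv0,\qquad T(e_0,e_0,\cdot)=Ke_0 \tag{2}$$
*has exactly one symmetric solution, namely $T^*=\sum_iw_i\,m_i^{\otimes3}$.*

For a classifier $h$, let $\mathrm{err}(h)=\Pr[h(x)\ne s]$. Let $\mathrm{err}_*$ be the error of the Bayes classifier, which knows the parameters and sees both views. Our main theorem has no separation hypothesis.

**Theorem 1 (Bayes-Optimal Clustering).** *Let Assumptions 1 and 2 hold, let all $\Gamma_i^j\succeq\sigma_0^2I$ with $\sigma_0>0$, and put $L=\log(e/\sigma_0)$. Suppose*
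$$n\ge\rho^{c}\,\frac{(d+\log(1/\epsilon))^2}{\epsilon^2}\,L\log\frac L\delta .$$
*Then Algorithm 1(a) runs in polynomial time and, with probability at least $1-\delta$, returns weights $\hat w_i$, Gaussians $\hat D_i$ and a classifier $\hat h$ such that*
$$|\hat w_i/w_i-1|\le\epsilon,\qquad d_{TV}(\hat D_i,D_i)\le\epsilon,\qquad \mathrm{err}(\hat h)\le(1+\epsilon)\,\mathrm{err}_*^{\,1-\epsilon}.$$
*If $\mathrm{err}_*\le\delta/n$ and the sample bound holds for $\epsilon=1/\log(n/\delta)$, then Algorithm 2(a) clusters all $n$ samples correctly with probability $1-O(\delta)$.*

The error bound implies $\mathrm{err}(\hat h)\le\mathrm{err}_*+2\epsilon$. The last assertion replaces the separation condition by the requirement that the Bayes classifier itself succeeds on the sample.

For additive accuracy, linearly many samples suffice, and the covariances may be singular.

**Theorem 2 (Parameter Estimation).** *Let Assumptions 1 and 2 hold, and suppose*
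$$n\ge\rho^c\,\frac{d+\log(1/\delta)}{\epsilon^2}.$$
*Then Algorithm 1(b) runs in polynomial time and, with probability at least $1-\delta$, returns estimates satisfying*
$$|\hat w_i-w_i|+\|\hat\mu_i^j-\mu_i^j\|+\|\hat\Gamma_i^j-\Gamma_i^j\|\le\epsilon\qquad\text{for all }i,j.$$

Up to logarithms, the orders $d^2/\epsilon^2$ and $d/\epsilon^2$ are those needed for the corresponding estimation tasks with a single Gaussian.

Our last theorem has the same form as Theorem 1 of [CKLS09]. It removes the factor $k^{1/4}$ and attains the sharp constant.

**Theorem 3 (Separated Means).** *Let Assumptions 1 and 2 hold and let $0<\gamma\le1$. Let $\sigma>0$ bound the standard deviation of every component along every unit vector of $S^1$. Suppose that for all $i\ne l$,*
$$\|\mu_i^1-\mu_l^1\|\ge(1+\gamma)\,\sigma\sqrt{8\log(kn/\delta)},$$
*and that*
$$n\ge c\,\frac{d+\log(k/\delta)}{\gamma^2\sigma^2\lambda^2w^2}+\rho^c\,\frac{\log(1/\delta)}{\gamma^2}.$$
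*Then Algorithm 2(c) runs in polynomial time and clusters all $n$ samples correctly with probability at least $1-\delta$.*

For constant $\gamma$, the coefficient of $d$ is that of [CKLS09] without its logarithmic factors. The second term is an additional cost, independent of $d$.

The constant $\sqrt8$ cannot be lowered. Take two equally likely components whose views, before whitening, are $\mathcal N(\pm a,1)$ and $\mathcal N(\pm1,1)$, with $2a=(1-\gamma)\sqrt{8\log n}$ and $\gamma<1$. For large $n$ we have $\lambda\ge1/2$ and $\mathrm{err}_*=n^{-(1-\gamma)^2+o(1)}$. Any procedure then finds the true partition with probability at most $2(1-\mathrm{err}_*)^n$, which tends to zero.

Theorems 1 and 2 cannot extend to log-concave components, by the two-view ambiguity described in [HZ03]. For $|a|\le1$, the density $f_a=\frac{1+a}2\mathcal N(\frac12,1)+\frac{1-a}2\mathcal N(-\frac12,1)$ is log-concave. The mixture $\frac12(f_a\otimes f_b+f_{-a}\otimes f_{-b})$ satisfies both assumptions when $ab\ne0$, but its law depends only on $ab$.

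## 3 Clustering Algorithms

The algorithm has an accuracy parameter $\eta$, chosen in the proofs. Steps 1, 2 and 5 use disjoint thirds of the sample. Given an estimate $\hat R$ of some $R_i^j$, in block form with scalar corner $\hat R_{00}$, we *read off* the parameters
$$\hat\mu=\hat R_{10}/\hat R_{00},\qquad \hat\Gamma=\hat R_{11}/\hat R_{00}-\hat\mu\hat\mu^\top .$$

**Algorithm 1.**

1. Center and whiten each view empirically. Project the views onto the top $k-1$ left and right singular vectors of the whitened empirical cross-covariance, and prepend a $1$. These maps define $X$ and $Y$. Record the empirical second moment matrix $Q_j$ of $\bar x^{(j)}$.

2. Estimate $\mathbf E[X^{\otimes r}\otimes Y]$ for $r=1,3,5$ by the median of means. The case $r=1$ gives $\hat K$. Substitute these estimates into (2), and let $\hat T$ be the symmetric least-squares solution.

3. Put $\hat G=\hat T(e_0,\cdot,\cdot)$. Apply the tensor power method to $\hat T(\hat G^{-1/2},\hat G^{-1/2},\hat G^{-1/2})$, obtaining pairs $(\hat\alpha_i,\hat v_i)$. Set $\hat m_i=\hat\alpha_i\hat G^{1/2}\hat v_i$ and $\hat w_i=\hat\alpha_i^{-2}/\sum_l\hat\alpha_l^{-2}$.

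4. Let $\hat g_i^1$ and $\hat g_i^2$ be the functions $\hat m_i^\top\hat K^{-\top}Y$ and $\hat m_i^\top\hat G^{-1}X$, each clipped to $[-1/\eta,1/\eta]$.

5. Finish in one of three ways.

   **(a)** Put $\beta=c_0\epsilon$, $J=C(d+\log(1/\beta))$ and $N=\lceil\log_2(12/(w\sigma_0)^2)\rceil$. For each $i,j$, start with $B_0=2Q_j/w$. For $a=0,\dots,N$, put $z=B_a^{-1/2}\bar x^{(j)}$, compute from fresh samples a median-of-means estimate $F_a$ of
   $$\mathbf E\big[\hat g_i^j\,zz^\top\mathbf 1\{\|z\|^2\le J\}\big]$$
   in Frobenius norm, and set $B_{a+1}=B_a^{1/2}(F_a+\beta I)B_a^{1/2}$.

   Read off $\hat\mu_i^j,\hat\Gamma_i^j$ from $B_N^{1/2}F_NB_N^{1/2}$. Let $\hat D_i$ be the product of the two resulting Gaussians, and let $\hat h(x)$ maximize the weighted density $\hat w_i\hat D_i(x)$.

   **(b)** Read off $\hat\mu_i^j,\hat\Gamma_i^j$ from the sample average of $\hat g_i^j\,\bar x^{(j)}(\bar x^{(j)})^\top$.

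   **(c)** Let $\hat h(x)$ be the index of the point $\hat m_i$ nearest to $X$.

The system in Step 2 has $O(k^3)$ unknowns and $O(k^7)$ equations. Every step therefore takes polynomial time. To cluster the input sample itself, we use sample splitting.

**Algorithm 2.** Split the sample into three equal parts. Run Algorithm 1(a) or 1(c) separately on each of the first two parts. Apply each classifier to the two parts it was not trained on, and match the two labelings using the third part.

## 4 Proofs

Besides the Chernoff and Bernstein inequalities, we use four standard facts.

**Fact A** [Ver18]. Let $0<\xi\le1$. Given $C(d+\log(1/\delta))/\xi^2$ independent standard Gaussian vectors in $\mathbb R^d$, with probability at least $1-\delta$ their sample mean has norm at most $\xi$ and their sample second moment is within $\xi$ of $I$.

**Fact B** [Wed72]. Let $A$ have rank $r$ and nonzero singular values at least $\lambda$, and let $\|\hat A-A\|\le\xi\le\lambda/4$. If $\hat U$ consists of the top $r$ left singular vectors of $\hat A$, then $\|\hat U-U\|\le C\xi/\lambda$ for some orthonormal basis $U$ of the column space of $A$.

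**Fact C** (median of means; see [HS16]). From $n\ge C\log(1/\delta)$ independent copies of a Euclidean random vector $Z$, one can compute in polynomial time an estimate of $\mathbf EZ$ with error at most $C\sqrt{\mathbf E\|Z\|^2\log(1/\delta)/n}$, with probability at least $1-\delta$. The estimate is the block average whose median distance to the other block averages is smallest.

**Fact D** [AGHKT14, Theorem 5.1]. Let $v_1,\dots,v_k$ be an orthonormal basis and let all $\alpha_i>0$. Suppose a symmetric tensor is within $\xi\le c_0\alpha_{\min}/k$ of $\sum_i\alpha_iv_i^{\otimes3}$. With probability at least $1-\delta$, the robust tensor power method returns pairs satisfying, after relabeling, $|\hat\alpha_i-\alpha_i|\le5\xi$ and $\|\hat v_i-v_i\|\le8\xi/\alpha_i$. Its running time is polynomial in $k$, $\log(1/\delta)$ and $\log(\alpha_{\max}/\xi)$.

We begin with two algebraic lemmas. Given real quadratic forms $H_1,H_2,\dots$ in variables $t_1,t_2,\dots$, write
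$$H_{ij}=H_i-H_j,\qquad q_{ij}(t)=t_it_j\big(t_i^4+t_j^4-H_{ij}(t)^2\big). \tag{3}$$
In particular $q_{ii}=2t_i^6$. Let $e_1,e_2,\dots$ be the coordinate vectors for $t$.

**Lemma 2 (Three-Component Lemma).** *For all real quadratic forms $H_1,H_2,H_3$ on $\mathbb R^3$,*
$$\|\operatorname{curl}(q_{23},q_{13},q_{12})\|\ge c_0\big(1+\|H_{12}\|^2+\|H_{13}\|^2\big).$$

*Proof.* Introduce a real parameter $\theta$, and replace $t_i^4+t_j^4$ in (3) by $\theta^2(t_i^4+t_j^4)$. Since $H_{23}=H_{13}-H_{12}$, the curl is now a homogeneous quadratic function of $(\theta,H_{12},H_{13})\in\mathbb R^{13}$. We show that it vanishes only at the origin. Compactness of the unit sphere then gives the lemma on setting $\theta=1$.

Suppose the curl vanishes. For $\{i,j,l\}=\{1,2,3\}$ we then have $\partial_iq_{ij}=\partial_lq_{jl}$. Setting $t_l=0$ and dividing by $t_j$ gives the polynomial identity
$$5\theta^2t_i^4+H_{jl}^2=(1+t_i\partial_i)\,H_{ij}^2\qquad\text{on the plane }t_l=0. \tag{4}$$
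Evaluating it at $e_j$ and at $e_i$ yields
$$H_{jl}(e_j)^2=H_{ij}(e_j)^2, \tag{5}$$
$$5\theta^2+H_{jl}(e_i)^2=5H_{ij}(e_i)^2. \tag{6}$$

*Case $\theta\ne0$.* Work on the plane $t_3=0$. Add (4) for $(i,j)=(1,2)$ and $(2,1)$. By Euler's identity,
$$5\theta^2(t_1^4+t_2^4)+H_{13}^2+H_{23}^2=6H_{12}^2 .$$
Put $H_+=H_{13}+H_{23}$. Since $2(H_{13}^2+H_{23}^2)=H_+^2+H_{12}^2$, we obtain
$$(\sqrt{11}H_{12}-H_+)(\sqrt{11}H_{12}+H_+)=10\theta^2\,(t_1^2+\sqrt2t_1t_2+t_2^2)(t_1^2-\sqrt2t_1t_2+t_2^2).$$
The two quadratics on the right are irreducible over $\mathbb R$. Each factor on the left is therefore a scalar multiple of one of them, and so takes the same value at $e_1$ as at $e_2$. The same follows for each of $H_{12},H_{13},H_{23}$.

By symmetry, each $H_{ij}$ takes a single value on $e_1,e_2,e_3$. By (5), the values of $H_{12},H_{23},H_{31}$ have equal absolute value. They also sum to zero, so all three vanish. Then (6) gives $\theta=0$, a contradiction.

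*Case $\theta=0$.* By (5), $H_{il}(e_i)=\pm H_{ij}(e_i)$. Hence $H_{jl}(e_i)^2$ is either $0$ or $4H_{ij}(e_i)^2$. Comparison with (6) shows that all three differences vanish at every $e_i$.

On the plane $t_3=0$ we can thus write $H_{ij}=a_{ij}t_1t_2$. Identity (4) gives $a_{23}^2=a_{13}^2=3a_{12}^2$. Since $a_{12}=a_{13}-a_{23}$, the number $a_{12}^2$ equals either $0$ or $12a_{12}^2$. So all the $a_{ij}$ vanish. The same argument applies to the other two coordinate planes, and a quadratic form vanishing on all three is zero. Hence $H_{12}=H_{13}=0$. $\square$

**Lemma 3 (Curl Lemma).** *Let $H_1,\dots,H_k$ be real quadratic forms on $\mathbb R^k$, and let $(c_{ijl})$ be a symmetric array. Put $W_l=\sum_{i,j}c_{ijl}q_{ij}$ and $\Omega=\operatorname{curl}W$. Then $\Omega$ does not depend on the entries $c_{iii}$, and every other entry satisfies*
$$|c_{ijl}|\le C\|\Omega\|.$$
*The constant depends neither on $k$ nor on the forms.*

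*Proof.* The entry $c_{iii}$ contributes only the term $2c_{iii}t_i^6$ to $W_i$, and this contribution has zero curl.

For an entry with two distinct indices, it suffices to consider $c_{112}$. Every $q_{ij}$ is divisible by $t_it_j$. So on the plane spanned by $e_1,e_2$,
$$W_1=2c_{111}t_1^6+2c_{112}q_{12}+2c_{122}t_2^6,\qquad W_2=2c_{112}t_1^6+2c_{122}q_{12}+2c_{222}t_2^6 .$$
At $e_1$ we have $\partial_1q_{12}=0$ and $\partial_2q_{12}=1-H_{12}(e_1)^2$. Therefore
$$\Omega_{12}(e_1)=\big(10+2H_{12}(e_1)^2\big)\,c_{112}.$$
The left side is a coefficient of $\Omega$, so $|c_{112}|\le\|\Omega\|/10$.

For three distinct indices, consider $c_{123}$. Set $t_a=0$ for $a>3$, and keep only the entries $\Omega_{ab}$ with $a,b\le3$. This does not increase the norm, and only the $c_{ijl}$ with $i,j,l\le3$ contribute.

Let $\kappa=1+\|H_{12}\|^2+\|H_{13}\|^2$ for the restricted forms. The restricted curl is
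$$2c_{123}\operatorname{curl}(q_{23},q_{13},q_{12})+\Omega',$$
where $\Omega'$ comes from the entries with exactly two distinct indices. Each restricted $q_{ij}$ has norm at most $C\kappa$, so the previous paragraph gives $\|\Omega'\|\le C\kappa\|\Omega\|$. Lemma 2 now implies
$$2c_0\kappa\,|c_{123}|\le(1+C\kappa)\|\Omega\|.$$
Dividing by $\kappa\ge1$ completes the proof. $\square$

We next analyze the projection. From here on we condition on Step 1, so that $X$ and $Y$ are fixed affine functions of a fresh sample. They are exactly Gaussian and independent given $s$. We define $m_i,K,p_r,V_T,T^*$ from these $X$ and $Y$ as in Section 2.1. Let $M$ have columns $m_i$, and put $\Pi=\operatorname{diag}(w_i)$ and $G=M\Pi M^\top$.

**Lemma 4 (Projection Lemma).** *Let $0<\tau\le1/4$, and suppose Step 1 uses at least $C(d+\log(k/\delta))/(\tau^2\lambda^2w)$ samples. With probability at least $1-\delta$, we have $I/2\preceq Q_j\preceq2I$, and $X=A_1\bar x^{(1)}$, $Y=A_2\bar x^{(2)}$ with*
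$$\|A_j-\operatorname{diag}(1,U_j^\top)\|\le\tau \tag{7}$$
*for some orthonormal bases $U_j$ of $S^j$. Whenever (7) holds,*
$$\mathbf E[XX^\top],\ \mathbf E[YY^\top]\preceq2I,\quad \|K^{-1}\|\le\frac2\lambda,\quad \frac{\lambda^2}9I\preceq G\preceq2I,\quad \|M\|\le\sqrt{\frac2w},\quad\|M^{-1}\|\le\frac3\lambda . \tag{8}$$

*Proof.* Put $\xi=c_0\tau\lambda$. By the Chernoff bound, each label has empirical frequency within $(1\pm\xi)w_i$. Within component $i$, the vector $(1,x)$ is a linear image of $(1,\zeta)$, with $\zeta$ standard Gaussian. By Fact A, its empirical second moment is within a factor $1\pm C\xi$ of the true one in the semidefinite order. These events hold together with probability at least $1-\delta$.

Summing over components gives the same relative bound for the mixture, whose second moment has norm at most $2$. So the empirical means have norm $O(\xi)$, the whitening matrices are $I+O(\xi)$, and the whitened cross-covariance is $\Sigma_{12}+O(\xi)$. This gives the bound on $Q_j$, and Fact B gives (7).

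Now assume (7). The first bounds in (8) follow from $\|A_j\|^2\le(1+\tau)^2\le2$. With $\bar U_j=\operatorname{diag}(1,U_j)$,
$$K=(A_1\bar U_1)\operatorname{diag}(1,U_1^\top\Sigma_{12}U_2)\,(A_2\bar U_2)^\top,$$
so the least singular value of $K$ is at least $(1-\tau)^2\lambda\ge\lambda/2$.

Let $M'$ have columns $\mathbf E_iY$. Then $K=(M\Pi^{1/2})(M'\Pi^{1/2})^\top$, and both factors have norm at most $\sqrt2$. The singular values of $M\Pi^{1/2}$ therefore lie in $[\lambda/3,\sqrt2]$. The remaining bounds follow. $\square$

Write $\mathcal LT=(\operatorname{curl}V_T,\ T(e_0,e_0,\cdot))$ for the left side of (2).

**Lemma 5 (Stability Lemma).** *If (8) holds, then $\mathcal LT^*=(0,Ke_0)$, and $\|T\|\lesssim\|\mathcal LT\|$ for every symmetric $T$.*

The exact CCA projections satisfy (7) with $\tau=0$, so this lemma contains Lemma 1.

*Proof.* Let $b_i$ be the columns of $M^{-\top}$, so that $b_i\cdot m_l=\mathbf 1\{i=l\}$. From $K=M\Pi M'^\top$ we get
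$$w_iK^{-\top}\mathbf E_iY=b_i. \tag{9}$$
Conditional independence then gives $p_r(u)=\sum_i\mathbf E_i[(u\cdot X)^r]\,b_i$.

Change variables to $t=M^\top u$, so that $u=\sum_it_ib_i$. Under $D_i$, the variable $u\cdot X$ is Gaussian with mean $t_i$. Put $h_i=t_i^2+3\operatorname{Var}_i(u\cdot X)$, which is a quadratic form in $t$. The Gaussian moment formulas read
$$\mathbf E_i(u\cdot X)^3=t_ih_i,\qquad 3\,\mathbf E_i(u\cdot X)^5=t_i(5h_i^2-2t_i^4).$$

Write $T=\sum c_{ijl}\,m_i\otimes m_j\otimes m_l$, with $c$ symmetric. Then
$$V_T(u)=\sum_{i,j,l}c_{ijl}\,t_it_j\big(5h_ih_j-5h_j^2+2t_j^4\big)\,m_l .$$
Symmetrizing in $i$ and $j$ turns the bracket into $t_i^4+t_j^4-\frac52(h_i-h_j)^2$. With $H_i=\sqrt{5/2}\,h_i$, in the notation of Lemma 3, we conclude that
$$V_T(u)=M\,W(M^\top u),\qquad \operatorname{curl}V_T(u)=M\,\Omega(M^\top u)\,M^\top. \tag{10}$$

For $T^*$ the array $c$ is diagonal, so the curl vanishes. Since $e_0\cdot m_i=1$ and $e_0\cdot Y=1$, we also have $T^*(e_0,e_0,\cdot)=\mathbf EX=Ke_0$.

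For general $T$, (8) and (10) give $\|\Omega\|\lesssim\|\operatorname{curl}V_T\|$, because these polynomials have degree five. By Lemma 3, every non-diagonal entry satisfies $|c_{ijl}|\lesssim\|\mathcal LT\|$. The identity
$$b_l\cdot T(e_0,e_0,\cdot)=\sum_{i,j}c_{ijl}$$
then gives $|c_{lll}|\lesssim\|\mathcal LT\|$. Finally, $\|T\|\le\|M\|^3\|c\|$. $\square$

Define $g_i^1=m_i^\top K^{-\top}Y$ and $g_i^2=m_i^\top G^{-1}X$. By (9) and the identity $M^\top G^{-1}M=\Pi^{-1}$, we have $w_l\mathbf E_lg_i^j=\mathbf 1\{i=l\}$. The function $g_i^j$ depends only on the view other than $j$. Hence
$$\mathbf E[g_i^j\,f(x^{(j)})]=\mathbf E_if(x^{(j)}) \tag{11}$$
for every integrable $f$. The next lemma says that Step 4 approximates these functions.

**Lemma 6 (Unmixing Lemma).** *Assume (8). For a sufficiently large absolute constant $C_1$, let $\eta\le\rho^{-C_1}$, and suppose Step 2 uses at least $\rho^{C_1}\log(1/\delta)/\eta^2$ samples. With probability at least $1-\delta$, after relabeling,*
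$$|\hat w_i-w_i|\lesssim\eta,\qquad\|\hat m_i-m_i\|\lesssim\eta,\qquad \mathbf E|\hat g_i^j-g_i^j|\lesssim\eta,\qquad\mathbf E(\hat g_i^j)^2\lesssim1$$
*for all $i,j$. The expectations are over a fresh sample.*

*Proof.* Given $s=i$, both $X$ and $Y$ are Gaussian with expected squared norm at most $2k/w$. Thus $\mathbf E\|X\|^{2r}\|Y\|^2\lesssim1$ for $r\le5$. By Fact C, with probability at least $1-\delta/2$, all three tensors in Step 2 are estimated to error $\eta$. The implicit constants below do not depend on $C_1$.

By (8), $\|\hat K^{-1}-K^{-1}\|\lesssim\eta$. Each of the $k^{O(1)}$ entries of $\mathcal L$ is a sum of $k^{O(1)}$ monomials of bounded degree in the entries of $K^{-1}$ and the moment tensors, with bounded coefficients. So the estimated operator satisfies $\|\hat{\mathcal L}-\mathcal L\|\lesssim\eta$.

For $C_1$ large, Lemma 5 therefore gives $\|T\|\lesssim\|\hat{\mathcal L}T\|$ for all symmetric $T$. Since $\hat T$ minimizes the residual and $\|T^*\|\lesssim1$,
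$$\|\hat T-T^*\|\lesssim\|\hat{\mathcal L}(\hat T-T^*)\|\le2\|\hat{\mathcal L}T^*-(0,\hat Ke_0)\|\lesssim\eta .$$

We have $G=T^*(e_0,\cdot,\cdot)$, so $\|\hat G-G\|\lesssim\eta$. The spectral bounds in (8) then give $\|\hat G^{a}-G^{a}\|\lesssim\eta$ for $a=\frac12,-\frac12,-1$.

The vectors $v_i=\sqrt{w_i}\,G^{-1/2}m_i$ are orthonormal, and
$$T^*(G^{-1/2},G^{-1/2},G^{-1/2})=\sum_iw_i^{-1/2}v_i^{\otimes3}.$$
The tensor in Step 3 is at distance $\lesssim\eta$ from this one. Fact D, applied with $\alpha_i=w_i^{-1/2}\in[1,w^{-1/2}]$ and failure probability $\delta/2$, gives the bounds on $\hat w_i$ and $\hat m_i$.

Let $\tilde g$ be the function $\hat g_i^j$ before clipping. Its coefficient vector is at distance $\lesssim\eta$ from that of $g_i^j$. By (8), $\mathbf E|\tilde g-g_i^j|\lesssim\eta$ and $\mathbf E\tilde g^2\lesssim1$. Clipping does not increase $|\tilde g|$, and changes $\tilde g$ by at most $\eta\tilde g^2$ pointwise. This proves the last two bounds. $\square$

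One more lemma lets us compare very small error probabilities.

**Lemma 7.** *Let $P=\mathcal N(\nu,I+E)$ and $P_0=\mathcal N(0,I)$. If $p\ge2$ and $p\|E\|\le1/2$, then*
$$\|dP/dP_0\|_{L^p(P_0)}\le\exp\big(p(\|\nu\|^2+\|E\|_F^2)\big).$$

*Proof.* Diagonalize $E$. A coordinate with mean $b$ and variance $1+a$ contributes to $\int(dP/dP_0)^p\,dP_0$ the factor
$$(1+a)^{-(p-1)/2}\,\big(1-(p-1)a\big)^{-1/2}\exp\frac{p(p-1)b^2}{2(1-(p-1)a)} .$$
Since $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$, the logarithm of this factor is at most $p^2(a^2+b^2)$. Sum over the coordinates and divide by $p$. $\square$

We can now prove the theorems. Lemmas 4 and 6 are always applied with a small constant fraction of $\delta$.

*Proof of Theorem 1.* Apply Lemma 4 with $\tau=1/4$, and Lemma 6 with $\eta=\rho^{-C}\beta/J$ for a large $C$. The sample bound allows this, and we get $|\hat w_i/w_i-1|\le\beta$.

Fix $i,j$, and write $R=R_i^j$, $\mu=\mu_i^j$, $g=g_i^j$ and $\hat g=\hat g_i^j$. By (1), $\|\mu\|^2\le1/w$, and isotropy gives $\sigma_0\le1$. For any scalar $y$ and vector $v$,
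$$y^2+\|v\|^2\le2(y+v\cdot\mu)^2+\frac3w\|v\|^2\le\frac3{w\sigma_0^2}\,(y,v)^\top R\,(y,v).$$
Together with (1) and $I/w\preceq B_0\preceq4I/w$, this shows
$$R\preceq B_0\preceq2^NR .$$

Consider round $a$, and suppose $R\preceq B_a$. Put $f=zz^\top\mathbf 1\{\|z\|^2\le J\}$, so that $\|f\|_F\le J$. There are three sources of error.

- *Truncation.* Under $D_i$, the vector $z$ is Gaussian with $\mathbf E_izz^\top\preceq I$. Its norm is stochastically dominated by $1+\|\zeta\|$, with $\zeta$ standard Gaussian in $\mathbb R^{d}$. The choice of $J$ gives $\|\mathbf E_i[zz^\top-f]\|_F\le\beta/3$.
- *Unmixing.* By (11), $\|\mathbf E[\hat gf]-\mathbf E_if\|_F\le J\,\mathbf E|\hat g-g|\le\beta/3$.
- *Sampling.* We have $\mathbf E\|\hat gf\|_F^2\lesssim J^2$. There are $2k(N+1)\lesssim L$ estimates in all. By Fact C and a union bound, $\rho^CJ^2\log(L/\delta)/\beta^2$ fresh samples per estimate make every sampling error at most $\beta/3$, with probability at least $1-\delta/3$.

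It follows that
$$\|F_a-B_a^{-1/2}RB_a^{-1/2}\|_F\le\beta,\qquad R\preceq B_{a+1}\preceq R+2\beta B_a .$$
Since $\beta\le1/4$, induction gives $R\preceq B_N\preceq2R+2^{-N}B_0\preceq3R$. The final estimate $\hat R=B_N^{1/2}F_NB_N^{1/2}$ therefore satisfies
$$\|R^{-1/2}\hat RR^{-1/2}-I\|_F\le3\beta .$$

This quantity is invariant under invertible affine maps of the view, and reading off parameters commutes with such maps. In coordinates where $D_i=\mathcal N(0,I)$ we have $R=I$ in both views. There, $\hat D_i=\mathcal N(\nu,I+E)$ with $\|\nu\|+\|E\|_F\le C\beta$. For small $c_0$, the same bound holds with $D_i$ and $\hat D_i$ exchanged. Lemma 7 with $p=2$ bounds the $\chi^2$-divergence by $C\beta^2$, so $d_{TV}(\hat D_i,D_i)\le C\beta\le\epsilon$.

Let $P$ and $\hat P$ be the true and estimated laws of the pair $(s,x)$, and take $p=2/\epsilon$. By Lemma 7 and the bound on the weights, both $\|dP/d\hat P\|_{L^p(\hat P)}$ and $\|d\hat P/dP\|_{L^p(P)}$ are at most
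$$\Lambda=\exp(C\beta+Cp\beta^2)\le\sqrt{1+\epsilon},$$
provided $c_0$ is small enough.

Let $h_*$ be the Bayes classifier for $P$. The classifier $\hat h$ is the Bayes classifier for $\hat P$. Two applications of Hölder's inequality give
$$P(\hat h\ne s)\le\Lambda\,\hat P(\hat h\ne s)^{1-1/p}\le\Lambda\,\hat P(h_*\ne s)^{1-1/p}\le\Lambda^2\,\mathrm{err}_*^{(1-1/p)^2}\le(1+\epsilon)\,\mathrm{err}_*^{1-\epsilon}.$$

Finally, suppose $\mathrm{err}_*\le\delta/n$ and $\epsilon=1/\log(n/\delta)$. With probability at least $1-2\delta$, both classifiers in Algorithm 2 have error at most $2e\delta/n$. Each is applied only to samples independent of its training set, so with probability $1-O(\delta)$ neither makes a mistake. The third part contains every label except with probability $ke^{-wn/3}\le\delta$. The two labelings are then matched correctly. $\square$

*Proof of Theorem 2.* Apply Lemma 4 with $\tau=1/4$, and Lemma 6 with $\eta=\rho^{-C}\epsilon$. Fix $i,j$, and write $\bar x=\bar x^{(j)}$, $g=g_i^j$ and $\hat g=\hat g_i^j$. Conditional independence, (1) and (11) give
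$$\|\mathbf E[\hat g\,\bar x\bar x^\top]-R_i^j\|=\Big\|\sum_lw_l\,\mathbf E_l[\hat g-g]\,R_l^j\Big\|\le\frac{\mathbf E|\hat g-g|}w\lesssim\eta .$$

For a unit vector $v$, let $Z=\hat g\,(v\cdot\bar x)^2$. Under each component, $v\cdot\bar x$ is Gaussian with second moment at most $1/w$, and is independent of $\hat g$. Since $|\hat g|\le1/\eta$, every integer $p\ge2$ satisfies
$$\mathbf E|Z|^p\le p!\,(C/w)^p\,\eta^{2-p}\,\mathbf E\hat g^2 .$$
By Bernstein's inequality, with probability at least $1-2e^{-y}$, the sample average of $Z$ differs from its mean by
$$\lesssim\sqrt{y/n}+y/(\eta n).$$

Take $y=C(d+\log(k/\delta))$, and take a union bound over $i,j$ and a $1/4$-net of the sphere of size at most $9^{d+1}$. The sample bound ensures $n\ge y/\eta^2$. Every matrix in Step 5(b) is therefore at operator-norm distance $\lesssim\eta$ from its target $R_i^j$.

The target has corner entry $1$ and norm at most $1/w$. So the parameters read off from the estimate also have error $\lesssim\eta$. Choosing the constant in $\eta$ large enough completes the proof. $\square$

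*Proof of Theorem 3.* Let $\Delta=\min_{i\ne l}\|\mu_i^1-\mu_l^1\|$ and $\ell=\log(kn/\delta)$. By (1), $\Delta\le2/\sqrt w$, so the separation hypothesis implies $\sigma\sqrt w\le1$. The first term of the sample bound lets us apply Lemma 4 with
$$\tau=\gamma\sigma\sqrt w/8\le\gamma/8 .$$

By (1) and (7), for every unit vector $v$, the standard deviation of $v\cdot X$ under any component is at most $\sigma+\tau/\sqrt w=(1+\gamma/8)\sigma$. Also, $\|m_i-m_l\|$ is within a factor $1\pm\tau$ of $\|\mu_i^1-\mu_l^1\|$. By (8), $\|m_i-m_l\|\ge\sqrt2\lambda/3$, and hence $\Delta\ge\lambda/3$.

The second term of the sample bound lets us apply Lemma 6 with $\eta=\rho^{-C}\gamma$. For large $C$, this gives
$$\|\hat m_i-m_i\|\le\gamma\lambda/96\le\gamma\Delta/32 .$$

Suppose a fresh sample from $D_i$ has $X$ at least as close to $\hat m_l$ as to $\hat m_i$, where $l\ne i$. Let $v$ be the unit vector along $\hat m_l-\hat m_i$. Then
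$$v\cdot(X-m_i)\ge\frac{(1-\tau)\Delta}2-\frac{\gamma\Delta}{16}\ge\Big(1-\frac\gamma4\Big)\frac\Delta2\ge\Big(1+\frac\gamma8\Big)\sigma\sqrt{2\ell}.$$
The left side is a centered Gaussian with standard deviation at most $(1+\gamma/8)\sigma$. This event therefore has probability at most $e^{-\ell}/2=\delta/(2kn)$.

Algorithm 2 makes $4n/3$ predictions, each with fewer than $k$ competing labels. The probability of any mistake is thus at most $2\delta/3$. For large $c$, each of the two training runs fails with probability at most $\delta/9$, and the third part misses a label with probability at most $\delta/9$. The total failure probability is at most $\delta$. $\square$
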